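# Multi-weighting without correction: sharp FDR rates for the step-up procedure under independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-weighted step-up procedure lets the weight of each $p$-value depend on the number of rejections. Its false discovery rate (FDR) can exceed the nominal level $\alpha$, and the standard correction does not vanish as the number $m$ of hypotheses grows. Suppose that the null $p$-values are independent, of each other and of the non-null ones, and that the weights are at most $K$. We prove that the uncorrected procedure has FDR at most $\alpha(1+5\sqrt{K/m})$, whatever the number and the distribution of the false nulls. For $\alpha\le 1/4$ and $8\le K\le m$, we show that the worst-case excess is $\alpha\min\{\alpha K,\,K\sqrt{\alpha/m},\,\sqrt{K/m}\}$, up to absolute constants. In the random effects model, the FDR is at most $\pi_0\alpha+43\alpha\sqrt{K/m}$, and the order of this remainder is attained for $\pi_0=1/2$. These results answer, for the step-up procedure, questions raised by Roquain and van de Wiel. They also show that the Benjamini–Hochberg procedure needs independent null $p$-values to be valid only on average, up to an error that vanishes when the share of each single test does.

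## 1 Introduction

### 1.1 Generalities

When many hypotheses are tested together, the usual error criterion is the false discovery rate, and the usual procedure is the linear step-up procedure **LSU** of Benjamini and Hochberg [3]. Under independence, its FDR is at most $\alpha$ for every $m$ and every behaviour of the false nulls. This uniformity matters, since the user does not know whether the signal is absent, rare or abundant.

The proof requires each null $p$-value to be valid on its own. It extends to fixed weights [12, 5], because each hypothesis then keeps a fixed share of the error budget. In many natural procedures only the total budget is fixed, and its allocation changes with the cutoff. Examples include power-optimal weighting, Heyse's procedure for discrete tests [13], and $p$-values computed from a pooled permutation distribution.

### 1.2 The correction problem

Roquain and van de Wiel [14] observed that the best weights depend on the rejection volume $r$. They introduced the procedure $\mathbf{LSU}(\mathbf W)$, with thresholds $\alpha w_i(r)r/m$, and showed that its FDR can reach $\alpha+\alpha^2/4$ when $m=2$. To restore control, they divided $w_i(r)$ by $1+\alpha w_i(m)$. In their Section 8.3, they conjectured that no correction is needed as $m\to\infty$. They also asked for the bound $\pi_0\alpha$ in a random effects model, and for a $\pi_0$-adaptive version.

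Earlier work on these questions is of two kinds.

*Finite-sample bounds.* Döhler, Durand and Roquain [6] extended the correction to general heterogeneous nulls. Their bounds tend to $\alpha$ when even the largest thresholds tend to zero, or when the weights become constant in $r$. Barber and Samworth [2] studied **LSU** with independent compound $p$-values, a setting which contains $\mathbf{LSU}(\mathbf W)$. They proved that the FDR is at most $1.93\alpha$ and can be $7\alpha/6$, and they give a refinement under an additional assumption on the marginals. Their example shows that the conjecture requires some restriction on the weights.

*Limit theorems.* Theorem 4.3 of [15] gives asymptotic control for the optimal weights in a random effects model. It assumes concave alternatives and convergent mean rejection curves. It also needs either a positive limiting proportion of rejections, or weights that are asymptotically constant at small volumes. The related results of [16, 8, 1] also rely on conditions on the limiting behaviour of the $p$-values.

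To our knowledge, no earlier bound tends to $\alpha$ uniformly over the false nulls for all matrices with bounded weights.

### 1.3 Contributions of the paper

Our main result concerns any step-up procedure with independent nulls. Suppose that, at each volume $r$, the expected number of nulls below their thresholds is at most $ar$, and that no null contributes more than $br$ to it. Then
$$\mathrm{FDR}\le a+5\sqrt{ab}.$$

It follows that the conjecture of [14] holds for the step-up procedure, uniformly over the false nulls, as soon as $\max_i w_i(r)=o(m)$ for each fixed $r$. For weights bounded by $K\in[8,m]$ and $\alpha\le1/4$, we find the order of the worst-case excess jointly in $\alpha$, $K$ and $m$. In the random effects model we obtain $\pi_0\alpha$ up to a remainder of optimal order $\alpha\sqrt{K/m}$. Without a restriction on the weights, the bound $\pi_0\alpha$ can fail by an arbitrarily large factor.

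Section 2 gives the definitions. Section 3 states the bounds for a fixed set of true nulls, and Section 4 treats the random effects model. Section 5 contains applications, including a $\pi_0$-adaptive procedure, and Section 6 discusses the limits of the results. Proofs are in Section 7, with technical lemmas in the Appendix.

## 2 Preliminaries

### 2.1 Setting

We observe $p$-values $p_1,\dots,p_m$, with $m\ge2$, and fix $\alpha\in(0,1)$. The set of true nulls is $\mathcal H_0$. Our standing assumption is the following.

**(Ind)** The $p_i$, $i\in\mathcal H_0$, are mutually independent, and jointly independent of $(p_i)_{i\notin\mathcal H_0}$.

Nothing else is assumed about the false nulls. A maximum over an empty set of hypotheses is taken to be $0$.

### 2.2 Step-up procedures and entry volumes

A threshold collection is a family of nonnegative numbers $\Delta(i,r)$, nondecreasing in $r\in\{1,\dots,m\}$. The *entry volume* of hypothesis $i$ is
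$$T_i=\min\{r: p_i\le\Delta(i,r)\}\in\{1,\dots,m,\infty\}.$$
Put $N(r)=\#\{i:T_i\le r\}$ and $V(r)=\#\{i\in\mathcal H_0:T_i\le r\}$. The step-up procedure $\mathbf{SU}(\Delta)$ rejects the hypotheses with $T_i\le\hat r$, where
$$\hat r=\max\{r\in\{0,\dots,m\}:N(r)\ge r\}.$$
It makes exactly $\hat r$ rejections, so its FDR is $\mathbb E[V(\hat r)/(\hat r\vee1)]$.

For $i\in\mathcal H_0$, let $F_i(r)=\mathbb P(T_i\le r)$, and define
$$a=\max_{1\le r\le m}\frac1r\sum_{i\in\mathcal H_0}F_i(r),\qquad b=\max_{1\le r\le m}\ \max_{i\in\mathcal H_0}\frac{F_i(r)}r .$$
These definitions do not require uniform null $p$-values.

### 2.3 Multi-weighted procedures

A *weight matrix* $\mathbf W=(w_i(r))_{i,r}$ has nonnegative entries, satisfies $\sum_iw_i(r)=m$ for every $r$, and makes $r\mapsto rw_i(r)$ nondecreasing for every $i$. The procedure $\mathbf{LSU}(\mathbf W)$ is $\mathbf{SU}(\Delta)$ with $\Delta(i,r)=\alpha w_i(r)r/m$.

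In every statement involving a weight matrix, the null $p$-values are uniform on $[0,1]$. We denote by $K\in[1,m]$ an upper bound on the entries, and by
$$\theta=\max_r\frac1m\sum_{i\in\mathcal H_0}w_i(r)\le1$$
the largest share of weight given to true nulls. Thus $a\le\alpha\theta$ and $b\le\alpha K/m$.

## 3 FDR bounds for uncorrected procedures

### 3.1 A general upper bound

**Theorem 3.1** *Under (Ind), every step-up procedure satisfies*
$$\mathrm{FDR}(\mathbf{SU}(\Delta))\le a+5\sqrt{ab}.\tag{1}$$
*More precisely, for any $n\in\{0,\dots,m\}$ such that $\rho=\max_{i\in\mathcal H_0}F_i(n)<1$,*
$$\mathrm{FDR}(\mathbf{SU}(\Delta))\le a+\min\left\{\frac{a\rho}{1-\rho},\ \frac{2b\sqrt{an}}{(1-\rho)^{3/2}}\right\}+1.6\sqrt{\frac a{n+1}}\ \mathbf 1\{n<m\}.\tag{2}$$

The proof is in Section 7.2. Taking $n=m$ and the first term of the minimum gives $a/(1-\rho)$, the type of bound obtained in [14, 6].

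The improvement has two sources. First, a change of weights can raise the FDR only when a single $p$-value makes the rejection volume jump. A jump across $r$ requires an integer-valued maximum to take one prescribed value. When the nulls use the whole budget and $\rho$ stays away from $1$, this has probability $O((ar)^{-1/2})$. Second, this estimate breaks down at large volumes, where the null counts may be nearly deterministic, but there $V(r)/r$ cannot be much larger than $a$. The parameter $n$ separates the two ranges.

**Corollary 3.2** *Assume (Ind).*

*(i) If the entries of $\mathbf W$ are at most $K$, then*
$$\mathrm{FDR}(\mathbf{LSU}(\mathbf W))\le\alpha\theta+5\alpha\sqrt{\theta K/m}.$$
*In particular, $\mathbf{LSU}(\mathbf W)$ run at level $\alpha/(1+5\sqrt{K/m})$ has FDR at most $\alpha$.*

*(ii) Fix $\alpha$, and let $\mathbf W^{(m)}$ be weight matrices with $\max_iw_i^{(m)}(r)/m\to0$ for each fixed $r$. Then*
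$$\limsup_{m\to\infty}\ \sup\ \mathrm{FDR}(\mathbf{LSU}(\mathbf W^{(m)}))\le\alpha,$$
*where the supremum is over $\mathcal H_0$ and the law of the non-null $p$-values.*

Part (i) follows from (1). For (ii), apply (2) with $n$ fixed, so that $\rho\to0$, and then let $n\to\infty$. By (i), the uncorrected procedure also has FDR at most $\alpha$ whenever the false nulls hold a share at least $5\sqrt{K/m}$ of every column.

As an illustration, take $\alpha=0.05$, $K=4$ and $m=10^4$. The bound $1.93\alpha$ equals $0.0965$, and $\alpha/(1-\alpha K)$ equals $0.0625$. With $n=m$, inequality (2) gives $0.0513$.

### 3.2 The exact order of the excess

Let $\mathcal E(\alpha,K,m)$ be the supremum of $\mathrm{FDR}(\mathbf{LSU}(\mathbf W))-\alpha$ over all weight matrices with entries at most $K$ and all configurations satisfying (Ind). Put
$$\psi=\min\left\{\alpha K,\ K\sqrt{\alpha/m},\ \sqrt{K/m}\right\}.$$

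**Theorem 3.3** *There is an absolute constant $c>0$ such that, for $\alpha\le1/4$ and $8\le K\le m$,*
$$c\,\alpha\psi\le\mathcal E(\alpha,K,m)\le10\,\alpha\psi .$$
*The upper bound holds for all $\alpha\in(0,1)$ and $1\le K\le m$.*

The proof is in Section 7.3. For fixed $\alpha\le 1/4$ and $K=K_m\ge8$, the excess therefore vanishes if and only if $K_m=o(m)$.

The theorem also measures how conservative the original correction is. Suppose that $\alpha K\le1$. A relative correction of order $\alpha K$ is necessary when $\alpha m\le1$. Otherwise it is too large by a factor of order $\sqrt{\alpha m}$.

## 4 Extension to a random effects model

### 4.1 Description of the model

Here the pairs $(H_i,p_i)$ are independent, and $\mathcal H_0=\{i:H_i=0\}$ is random, with $\mathbb P(H_i=0)=\pi_0\in(0,1]$. Given $H_i=0$, the variable $p_i$ is uniform. Given $H_i=1$, it has an arbitrary law, which may depend on $i$. The matrix $\mathbf W$ is deterministic and need not be related to these laws.

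### 4.2 FDR control at level $\pi_0\alpha$

**Theorem 4.1** *In the random effects model, if the entries of $\mathbf W$ are at most $K$, then*
$$\mathrm{FDR}(\mathbf{LSU}(\mathbf W))\le\pi_0\alpha+43\,\alpha\sqrt{K/m}.$$
*Conversely, let $\pi_0=1/2$, $\alpha\le1/4$ and $8\le K\le m$. For some such matrix and some alternative laws, the FDR is at least $\pi_0\alpha+c\,\alpha\sqrt{K/m}$, where $c>0$ is an absolute constant.*

The proof is in Section 7.4.

**Remark 4.2** Hoeffding's lemma, applied to the $m$ columns, gives $\mathbb E\theta\le\pi_0+\sqrt{K\log m/(2m)}$. By Corollary 3.2, the constant $43$ can thus be replaced by $5+\sqrt{(\log m)/2}$. This loses the optimal order but is smaller in practice.

**Remark 4.3** Without a restriction on the weights, the ratio $\mathrm{FDR}/(\pi_0\alpha)$ is unbounded. Section 7.4 gives examples with $\pi_0=1/m$ in which it exceeds $e^{-1}\log(1/\pi_0)$.

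## 5 Applications

### 5.1 A $\pi_0$-adaptive multi-weighted procedure

Since the leading term in Corollary 3.2 is $\alpha\theta$, it is natural to divide the level by an estimate of $\theta$. Fix $\tau\in(0,1]$ and consider the following weighted form of Storey's estimator [16]:
$$\hat\theta=\tau\vee\max_r\frac2m\sum_{i=1}^mw_i(r)\mathbf 1\{p_i>1/2\}.$$

**Proposition 5.1** *Assume (Ind), let the entries of $\mathbf W$ be at most $K$, and suppose that $x=\tau^{-1}\sqrt{8K\log(m+1)/m}\le1$. The step-up procedure with thresholds $\min\{1/2,\ \alpha w_i(r)r/(m\hat\theta)\}$ has FDR at most $\alpha(1+5x)$.*

The proof is in Section 7.5.

### 5.2 Null distributions that are valid on average

Efron [9] remarked that FDR estimation only requires the average of the null distributions to be correctly specified. Accordingly, the $p_i$ are called *compound $p$-values* [1, 2] if $\sum_{i\in\mathcal H_0}\mathbb P(p_i\le t)\le mt$ for all $t\in[0,1]$. Theorem 3.1, with $\Delta(i,r)=\alpha r/m$, gives the following.

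**Corollary 5.2** *Let the $p_i$ be compound $p$-values satisfying (Ind). If $\mathbb P(p_i\le t)\le\varepsilon mt$ for all $i\in\mathcal H_0$ and $t\in[0,1]$, then $\mathrm{FDR}(\mathbf{LSU})\le\alpha(1+5\sqrt\varepsilon)$.*

The order $\sqrt\varepsilon$ cannot be improved in general. Indeed, $\mathbf{LSU}(\mathbf W)$ is **LSU** applied to the variables $\min(1,\alpha T_i/m)$. These satisfy the assumptions with $\varepsilon=K/m$, so the lower bound of Theorem 3.3 applies, with $\psi=\sqrt\varepsilon$ when $\alpha K\ge1$.

For discrete tests with known null c.d.f.'s $J_1,\dots,J_m$, Heyse's procedure [13] uses common critical values $t_r$ satisfying $\sum_iJ_i(t_r)\le\alpha r$. Its FDR can exceed $\alpha$ (see [6]). Under (Ind), it is at most $\alpha+5\sqrt{\alpha\bar b}$, where $\bar b=\max_{i,r}J_i(t_r)/r$ is known in advance. For instance, if each null distribution is shared by at least $q$ tests, the FDR is at most $\alpha(1+5/\sqrt q)$, however different these distributions are.

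Finally, pooled permutation $p$-values from independent samples are independent compound $p$-values, conditionally on the unordered samples [2, Proposition 10]. Their conditional null laws are known. Inequalities (1) and (2) then give bounds on the conditional FDR that can be computed from the permutation distributions.

## 6 Discussions and conclusion

### 6.1 Discussion: the role of independence

Assumption (Ind) cannot be replaced by the positive dependence condition PRDS of [4]. Let $m=2q$ and $\alpha\le3/4$, with all nulls true. Form two groups of size $q$, whose $p$-values equal $p_A$ and $p_B$ respectively, with $p_A,p_B$ independent and uniform. This vector is PRDS. Give the first group the weights $w(r)=\min\{2,\max(2q/r,4/3)\}$, and the second group the weights $2-w(r)$.

A rejection occurs exactly when $p_A\le\alpha$, or when $p_A\le4\alpha/3$ and $p_B\le2\alpha/3$. The FDR is therefore $\alpha+2\alpha^2/9$ for every even $m$, although $K=2$.

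### 6.2 Conclusion

Under independence, the multi-weighted step-up procedure needs only a vanishing correction when no hypothesis dominates the weights. This holds uniformly over the signal, and Theorems 3.3 and 4.1 give the order of the excess.

The numerical constants are not optimized. In particular, $1.93\alpha$ remains smaller than $\alpha(1+5\sqrt{K/m})$ when $K/m>0.035$. The lower bounds use point masses as alternatives, and smoother alternatives may allow faster rates. We have not treated the step-down procedure.

## 7 Proofs

### 7.1 A decomposition of the FDR

Under (Ind), we condition on the non-null $p$-values, which does not change the $F_i$. In both models the pairs $(H_i,T_i)$ are then independent, where $H_i=\mathbf 1\{i\notin\mathcal H_0\}$. Put
$$G_i(r)=\mathbb P(T_i\le r),\qquad u_i(r)=\frac{\mathbb P(H_i=0,\,T_i\le r)}r,\qquad U(r)=\sum_iu_i(r),$$
and $a=\max_rU(r)$. This agrees with Section 2.2 when $\mathcal H_0$ is fixed. Since $ru_i(r)$ is nondecreasing,
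$$u_i(s)-u_i(t)\le u_i(s)(1-s/t)\qquad\text{for }s\le t.\tag{3}$$

Fix $n\in\{1,\dots,m\}$. For $j\ge0$ and $1\le k\le n$, define
$$S_j=\max\{r\in\{0,\dots,n\}:N(r)+j\ge r\},\qquad M_k=\max_{k\le r\le n}\{N(r)-r\}.$$
Then $S_1\ge1$ and, for $j\geq1$,
$$\{S_{j-1}<k\le S_j\}=\{M_k=-j\}.\tag{4}$$
A superscript $-i$ means that hypothesis $i$ is removed from the count $N$. Let
$$D_i=\big(u_i(S_1^{-i})-u_i(S_1)\big)_+ .$$
For $n=0$ we put $D_i=0$.

**Lemma 7.1** *For $0\le n\le m$,*
$$\mathrm{FDR}\le a+1.6\sqrt{\frac a{n+1}}\,\mathbf 1\{n<m\}+\sum_i\mathbb ED_i.\tag{5}$$
*Moreover, for $n\ge1$, every $i$ and every integer $k_0\ge0$,*
$$(1-G_i(n))\,\mathbb E\big[D_i\mathbf 1\{S_1>k_0\}\big]\le\mathbb E\left[G_i(S_2)\,u_i(S_1)\Big(1-\frac{S_1}{S_2}\Big)\mathbf 1\{S_2>k_0\}\right].\tag{6}$$

*Proof.* Let $\Omega=\{\hat r>n\}$, which is empty if $n=m$. If $n<m$, Lemma A.3 applied to the count $V$ gives
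$$\mathbb E\left[\frac{V(\hat r)}{\hat r\vee 1}\mathbf 1_\Omega\right]\le a\,\mathbb P(\Omega)+1.6\sqrt{\frac a{n+1}}.$$
This proves (5) for $n=0$, so suppose $n\ge1$.

Let $\Omega_i$ be the event that $N^{-i}(r)+1\ge r$ for some $r\in\{n+1,\dots,m\}$. Then $\Omega\subset\Omega_i$, and the two events coincide on $\{T_i\le n\}$. On $\Omega^c$ we have $\hat r=S_0$. By Lemma A.1, $T_i\le S_0$ is equivalent to $T_i\le S_1^{-i}$, and implies $S_0=S_1^{-i}$. Hence, by independence,
$$\mathbb E\left[\frac{\mathbf 1\{H_i=0,\,T_i\le\hat r\}}{\hat r\vee1}\mathbf 1_{\Omega^c}\right]=\mathbb E\big[u_i(S_1^{-i})\mathbf 1_{\Omega_i^c}\big]\le\mathbb E\big[u_i(S_1)\mathbf 1_{\Omega^c}\big]+\mathbb ED_i.\tag{7}$$
The first terms on the right sum to at most $a\,\mathbb P(\Omega^c)$, which proves (5).

By Lemma A.1, $S_1=S_2^{-i}$ if $T_i\le S_2^{-i}$, and $D_i=0$ otherwise. Integrating over $T_i$ and using (3), we get
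$$\mathbb E\big[D_i\mathbf 1\{S_1>k_0\}\big]\le\mathbb E\,g_i(S_1^{-i},S_2^{-i}),\qquad g_i(s,t)=G_i(t)u_i(s)(1-s/t)\mathbf 1\{t>k_0\}.$$
The event $\{T_i>n\}$ is independent of $(S_1^{-i},S_2^{-i})$, and on it this pair equals $(S_1,S_2)$. Since $g_i\ge0$, inequality (6) follows. ∎

The last step is the device used in the proof of Theorem 3.1 of [14], applied here to the error term only. For $n=m$, the equality in (7) gives the classical leave-one-out formula (see [4, 11])
$$\mathrm{FDR}=\sum_i\mathbb E\,u_i(S_1^{-i}).\tag{8}$$

### 7.2 Proof of Theorem 3.1

For $n=0$, inequality (2) is (5). Let $n\ge1$. For false nulls, $u_i=0$. For true nulls, $G_i=F_i$ and $u_i\le b$. Thus, for $1\le s\le t\le n$,
$$\sum_iG_i(t)u_i(s)(1-s/t)\le\min\{a\rho,\ b\,U(t)(t-s)\}.$$
Inequality (6) with $k_0=0$ yields
$$\sum_i\mathbb ED_i\le\frac1{1-\rho}\min\big\{a\rho,\ b\,\mathbb E[U(S_2)(S_2-S_1)]\big\}.\tag{9}$$
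Now write
$$\mathbb E[U(S_2)(S_2-S_1)]=\int_0^a\sum_{k=1}^n\mathbb P\big(S_1<k\le S_2,\ U(S_2)\ge y\big)\,dy .$$

Fix $y>0$ and $k$. Let $k'$ be the smallest $r\in\{k,\dots,n\}$ with $\sum_{i\in\mathcal H_0}F_i(r)\ge yk$. On the event inside the probability, $r=S_2$ satisfies this inequality. So that event is empty if $k'$ does not exist, and otherwise it implies $S_1<k'\le S_2$. By (4) and Lemma A.2, its probability is at most $h((1-\rho)yk)$, where $h$ is the function defined in that lemma. The last statement of the lemma then gives
$$\mathbb E[U(S_2)(S_2-S_1)]\le\int_0^a\sqrt{\frac n{(1-\rho)y}}\,dy=2\sqrt{\frac{an}{1-\rho}} .$$
Together with (5) and (9), this proves (2).

To prove (1), we may assume $b>0$. Take $n=\min\{m,\lfloor1/(4b)\rfloor\}$. Then $\rho\le1/4$, and $n+1>1/(4b)$ if $n<m$. The two error terms in (2) sum to at most $\{(4/3)^{3/2}+3.2\}\sqrt{ab}\le5\sqrt{ab}$. ∎

### 7.3 Proof of Theorem 3.3

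*Upper bound.* Corollary 3.2 gives $\mathcal E\le5\alpha\sqrt{K/m}$. If $\alpha K>1/2$, then $\psi\ge\frac12\sqrt{K/m}$ and we are done. If $\alpha K\le1/2$, apply (2) with $n=m$ and $\rho\le\alpha K$. This gives in addition $\mathcal E\le\alpha\min\{2\alpha K,\,6K\sqrt{\alpha/m}\}$.

*The weight matrix.* We extend the two-hypothesis example of [14, Appendix B]. Let $q=\lceil m/K\rceil$, so that $q\le2m/K\le m/4$. Take disjoint groups $A$ and $B$ of size $q$, with weights

| | $r=1$ | $r\ge2$ |
|---|---|---|
| $i\in A$ | $m/q$ | $2m/(3q)$ |
| $i\in B$ | $0$ | $m/(3q)$ |

and weight zero elsewhere. This is a weight matrix with entries at most $K$.

Let $\mathcal H_0=A\cup B$. We may prescribe the entry volumes of the false nulls freely. Indeed, replace each weight $w$ by $(1-\delta)w+\delta$. Any entry volume of a false null is then produced by a constant $p$-value, and for fixed such volumes the FDR is continuous as $\delta\to0$.

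Put
$$k=\lfloor\min\{m/2,\ q/(2\alpha)\}\rfloor\ge2,\qquad\bar m=2q+k\le m.$$
Give entry volume $k$ to $\ell$ false nulls, where $\ell\in\{0,\dots,k-2\}$ will be chosen below, and entry volume $\infty$ to the others. We use Section 7.1 with $n=m$. All rejection volumes below are at most $\bar m$, and on this range all thresholds are at most $2/3$.

*An exact formula.* Fix $i\in A$ and $j\in B$. We have $u_i(r)=\frac\alpha{3q}(2+\mathbf 1\{r=1\})$ and $u_j(r)=\frac\alpha{3q}(1-\mathbf 1\{r=1\})$. By (8),
$$\mathrm{FDR}=\alpha+\frac\alpha3\big\{\mathbb P(S_1^{-i}=1)-\mathbb P(S_1^{-j}=1)\big\}.$$
Let a prime indicate that both $i$ and $j$ are removed. Since $S_2'\ge2$, Lemma A.1 shows that $S_1^{-i}=1$ exactly when $S_1'=1$ and $T_j>S_2'$. The same holds with $i$ and $j$ exchanged, so
$$\mathbb P(S_1^{-i}=1)-\mathbb P(S_1^{-j}=1)=\mathbb E\big[(G_i-G_j)(S_2')\,\mathbf 1\{S_1'=1\}\big].\tag{10}$$
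As $(G_i-G_j)(r)=\alpha r/(3q)$ for $2\le r\le\bar m$, we obtain
$$\mathrm{FDR}-\alpha\ge\frac{\alpha^2k}{9q}\,\mathbb P(S_1'=1,\ S_2'\ge k).\tag{11}$$

*Choice of $\ell$.* For $2\le r\le\bar m$, the variable $V'(r)$ counts how many of a family of independent points fall in $[0,r]$. These points have constant densities on $[0,\bar m]$, summing to at most $\alpha$. For fixed $x$, the number of points in $(x,x+s]$, divided by $s$, is therefore a reverse martingale in $s\in(0,\bar m-x]$, with mean at most $\alpha$.

By the maximal inequality for nonnegative martingales and Chebyshev's inequality, the following events fail with probability at most $2\alpha$, $\alpha$ and $1/9$ respectively:

- $E_1$: $V'(r)<r/2$ for all $2\le r\le\bar m$;
- $E_2$: $V'(k+s)-V'(k)\le s$ for all $1\le s\le\bar m-k$;
- $E_3$: $|V'(k)-\mathbb EV'(k)|\le3\sqrt{\alpha k}$.

Their intersection has probability at least $1/8$. Note that $E_1$ implies $V'(r)\le r-2$ for $2\le r\le\bar m$. Hence some $v\in\{0,\dots,k-2\}$ satisfies
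$$\mathbb P\big(E_1\cap E_2\cap\{V'(k)=v\}\big)\ge\frac1{8(1+6\sqrt{\alpha k})}.$$

Choose $\ell=k-2-v$. On this event, $N'(r)\le r-2$ for all $r\ge2$, with equality at $r=k$. Thus $S_1'=1$ and $S_2'\ge k$, and (11) gives
$$\mathcal E\ge\frac{\alpha}{504\,q}\min\{\alpha k,\sqrt{\alpha k}\}.$$
Finally, $q\le2m/K$ and $\alpha k\ge\frac13\min\{\alpha m,\,m/K\}$. Since $m/K\ge1$, we conclude that $\mathcal E\ge\alpha\psi/3024$. ∎

### 7.4 Proofs for Section 4

*Upper bound in Theorem 4.1.* Put $\beta=\alpha K/m$ and $n=\min\{m,\lfloor1/(4\beta)\rfloor\}$. Then
$$a\le\pi_0\alpha,\qquad u_i\le\pi_0\beta,\qquad1-G_i(n)\ge3\pi_0/4 .$$
The second term of (5) is at most $3.2\sqrt{\alpha\beta}$. It remains to bound $\sum_i\mathbb ED_i$ when $n\ge1$.

We first claim that
$$\mathbb P(M_k=-j)\le\frac7{\sqrt{\pi_0k}}\qquad\text{for }j\in\{1,2\},\ 1\le k\le n.\tag{12}$$
We may assume $k\ge8$. Let $k'$ be the first $r\in\{k,\dots,n\}$ with $\mathbb EN(r)\ge r/2$, or $k'=n+1$ if there is none. If $M_k=-j$, one of the following holds.

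- $k'\le n$ and $M_{k'}=-j$. By Lemma A.2, this has probability at most $(3\pi_0k/8)^{-1/2}$.
- $N(r)\ge r-2\ge3r/4$ for some $k\le r<k'$. By Lemma A.3 and Markov's inequality, this has probability at most $6.4/\sqrt{2k}$.

Adding the two bounds proves (12).

Fix an integer $k_0\ge0$. By (3) and $S_0\le S_1^{-i}\le S_1$, we have $D_i\le\pi_0\beta(1-S_0/S_1)$. Moreover, $D_i>0$ requires both $T_i\le S_1$ and $S_0<S_1$, and the latter implies $N(S_1)<S_1$. Therefore $\sum_iD_i\le\pi_0\beta(S_1-S_0)$. By (4) and (12),
$$\sum_i\mathbb E\big[D_i\mathbf 1\{S_1\le k_0\}\big]\le\pi_0\beta\sum_{k=1}^{k_0}\frac7{\sqrt{\pi_0k}}\le14\beta\sqrt{\pi_0k_0}.$$

For the remaining part, observe that
$$\Big(1-\frac{S_1}{S_2}\Big)\mathbf 1\{S_2>k_0\}\le\mathbf 1\{S_1<k_0+1\le S_2\}+\sum_{k\ge k_0+2}\frac{\mathbf 1\{S_1<k\le S_2\}}k .$$
Using (6) with $G_i\le1$, then (4) and (12), we get
$$\sum_i\mathbb E\big[D_i\mathbf 1\{S_1>k_0\}\big]\le\frac{4\alpha}3\cdot\frac{21}{\sqrt{\pi_0(k_0+1)}} .$$
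For $k_0=\lfloor2\alpha/(\pi_0\beta)\rfloor$, each part is at most $14\sqrt{2\alpha\beta}$. The result follows because $28\sqrt2+3.2<43$ and $\sqrt{\alpha\beta}=\alpha\sqrt{K/m}$.

*Lower bound in Theorem 4.1.* Use the matrix of Section 7.3, without perturbation, and take $n=m$. False nulls in $A$ receive the constant $p$-value $\Delta(i,k)$, for some $k\in\{2,\dots,2q\}$ to be chosen. All other false nulls receive the $p$-value $1$.

All rejection volumes are now at most $2q$. For $i\in A$, $j\in B$ and $2\le r\le 2q$, we have $(G_i-G_j)(r)\ge\frac12\mathbf 1\{r\ge k\}$. By (8) and (10),
$$\mathrm{FDR}\ge\frac\alpha2+\frac\alpha{12}\,\mathbb P(S_1'=1,\ S_2'\ge k).$$

Let $L\sim\mathrm{Bin}(q-1,1/2)$ be the number of false nulls in $A\setminus\{i\}$, and put
$$k^*=\max\{r\le2q:V'(r)+L+2\ge r\}.$$
This variable does not depend on $k$, and $k^*=V'(k^*)+L+2$. As before, $V'(r)/r$ is a reverse martingale on $\{2,\dots,2q\}$. Its mean is now some $\bar u\le1/8$, and its variance is at most $\bar u/r$. So the event $E_1$, taken with $\bar m=2q$, has probability at least $3/4$. On $E_1\cap\{k^*=k\}$ we have $S_1'=1$ and $S_2'=k$.

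Suppose $q\ge64$. By the inequalities of Chebyshev and Kolmogorov, with probability at least $1-1/16-1/8$,
$$|L-\mathbb EL|\le2\sqrt q\qquad\text{and}\qquad\max_{q/4\le r\le2q}|V'(r)/r-\bar u|\le2/\sqrt q .$$
In that case $k^*\ge q/4$ and $|(1-\bar u)k^*-\mathbb EL-2|\le6\sqrt q$. Thus $k^*$ lies in a fixed set of at most $16\sqrt q$ integers. If $q<64$, this conclusion always holds, since $k^*\le2q$.

In both cases, some $k$ satisfies $\mathbb P(E_1\cap\{k^*=k\})\ge1/(32\sqrt q)$. We conclude using $q\le2m/K$. ∎

*Example for Remark 4.3.* Take $\pi_0=1/m$ and $w_i(r)=(m/r)\mathbf 1\{i\le r\}$. Let hypothesis $i$, when false, have entry volume $i+1$ (or $\infty$ if $i=m$). This can be arranged after an arbitrarily small perturbation of the weights, as in Section 7.3. If all hypotheses other than $i$ are false, then $S_1^{-i}=i$. In the limit of no perturbation, (8) gives
$$\mathrm{FDR}\ge\pi_0\alpha\,(1-1/m)^{m-1}\sum_{i=1}^m\frac1i>\pi_0\alpha\,e^{-1}\log m .$$

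### 7.5 Proof of Proposition 5.1

Condition on the non-null $p$-values and on the signs $\xi_i=1-2\cdot\mathbf 1\{p_i>1/2\}$, $i\in\mathcal H_0$. The thresholds are then fixed. Nulls with $\xi_i=-1$ are never rejected, and the others are independent and uniform on $[0,1/2]$. Put
$$Z=\max_r\Big(\frac2m\sum_{i\in\mathcal H_0}w_i(r)\xi_i\Big)_+ .$$
For every $r$, we have $\frac2m\sum_{i\in\mathcal H_0}w_i(r)\mathbf 1\{\xi_i=1\}\le\hat\theta+Z$. So Theorem 3.1 applies conditionally, with
$$a\le\alpha(1+Z/\tau),\qquad b\le\frac{2\alpha K}{m\tau}\le\frac{\alpha x^2}4 .$$
Each sum defining $Z$ is sub-Gaussian with variance proxy $4K/m$, whence $\mathbb EZ\le\tau x$. By Jensen's inequality, the FDR is at most $\alpha(1+x+\frac52x\sqrt{1+x})\le\alpha(1+5x)$. ∎

## Appendix

### A Technical lemmas

The first lemma is a standard leave-one-out property (compare [14, Lemma A.1]).

**Lemma A.1** *For $j\ge0$, we have $S_j^{-i}\le S_j\le S_{j+1}^{-i}$. If $T_i\le S_{j+1}^{-i}$, then $S_j=S_{j+1}^{-i}$. Otherwise $S_j=S_j^{-i}$.*

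*Proof.* The inequalities follow from $N^{-i}\le N\le N^{-i}+1$. In the first case, $N=N^{-i}+1$ at the point $S_{j+1}^{-i}$, so $S_j\ge S_{j+1}^{-i}$. In the second case $T_i>S_j$, so $N=N^{-i}$ at the point $S_j$, and $S_j\le S_j^{-i}$. ∎

The next lemma uses the classical Fourier method for concentration functions [10].

**Lemma A.2** *Let the $T_i$ be independent, and let $h(v)=\frac1{2\pi}\int_{-\pi}^\pi e^{-v(1-\cos\omega)}d\omega$. For $1\le k\le n$ and any integer $j$,*
$$\mathbb P(M_k=j)\le h\Big(\sum_iG_i(k)(1-G_i(n))\Big).$$
*The function $h$ is nonincreasing. For $v>0$, it satisfies $h(v)\le v^{-1/2}$ and $\sum_{k=1}^nh(vk)\le\sqrt{n/v}$.*

*Proof.* Put $x_i=G_i(k)$ and $y_i=1-G_i(n)$. Condition on the set of indices with $k<T_i\le n$, and on the corresponding values of $T_i$. Then $M_k$ equals $N(k)$ plus a constant. Moreover, $N(k)$ is a sum over the remaining indices of independent Bernoulli variables with parameters $x_i/(x_i+y_i)$.

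Bound the conditional point probabilities by Fourier inversion, then take expectations. This gives
$$\mathbb P(M_k=j)\le\frac1{2\pi}\int_{-\pi}^\pi\prod_i\big(1-x_i-y_i+|y_i+x_ie^{\mathrm i\omega}|\big)\,d\omega .$$
Since $|y+xe^{\mathrm i\omega}|^2=(x+y)^2-2xy(1-\cos\omega)$ and $x_i+y_i\le1$, the $i$-th factor is at most $1-x_iy_i(1-\cos\omega)$. This proves the first claim.

Let $(Z_v)$ be the symmetric $\pm1$ random walk started at $0$ and jumping at rate one. Then $h(v)=\mathbb P(Z_v=0)=\frac d{dv}\mathbb E|Z_v|$, so $\int_0^vh=\mathbb E|Z_v|\le\sqrt v$. The last two bounds follow because $h$ is nonincreasing. ∎

The last lemma combines Poissonization (see [17, Section 3.5]) with the maximal inequality of Dubins and Schwarz [7].

**Lemma A.3** *Let $N(r)=\#\{i:T_i\le r\}$, with independent $T_i\in\{1,\dots,m,\infty\}$. Let $1\le k\le k'\le m$, and suppose that $\mathbb EN(r)\le\lambda r$ for $k\le r\le k'$. Then*
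$$\mathbb E\max_{k\le r\le k'}\big(N(r)/r-\lambda\big)_+\le1.6\sqrt{\lambda/k}.$$

*Proof.* Write $\Lambda(r)=\mathbb EN(r)$. Independently for each $i$, draw $X_i$ uniformly in $(\Lambda(T_i-1),\Lambda(T_i)]$ if $T_i<\infty$, and put $X_i=\infty$ otherwise. The count $Q(x)=\#\{i:X_i\le x\}$ has mean $x\wedge\Lambda(m)$, and $N(r)\le Q(\lambda r)$ for $k\le r\le k'$.

For each $i$, take an i.i.d. sequence whose first term is $X_i$, and keep its first $\nu_i$ terms, where the $\nu_i$ are independent Poisson variables with mean $1$. The finite points retained form a unit-rate Poisson process on $[0,\Lambda(m)]$. Extend it independently to a unit-rate Poisson process $\Pi$ on $[0,\infty)$. Since $\mathbb P(\nu_i\ge1)=1-e^{-1}$ and $\mathbb E(\nu_i-1)_+=e^{-1}$,
$$\mathbb E[\Pi(x)-x\mid X_1,\dots,X_m]=(1-e^{-1})\big(Q(x)-x\wedge\Lambda(m)\big)\ge(1-e^{-1})(Q(x)-x).$$
Put $Y_r=\Pi(\lambda r)/r-\lambda$. As $Y_r\to0$ almost surely, $\sup_{r\ge k}Y_r\ge0$. By Jensen's inequality, the expectation in the lemma is at most $(1-e^{-1})^{-1}\,\mathbb E\sup_{r\ge k}Y_r$.

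The sequence $(Y_r)$ is a centered reverse martingale. For $l\ge k$, let $B_r=\max_{r\le s\le l}Y_s-Y_r$. Then $B_l=0$ and $B_r=(B_{r+1}-(Y_r-Y_{r+1}))_+$. By orthogonality of martingale increments, $\mathbb EB_k^2\le\mathbb EY_k^2=\lambda/k$. Hence $\mathbb E\max_{k\le r\le l}Y_r=\mathbb EB_k\le\sqrt{\lambda/k}$. Let $l\to\infty$, and note that $(1-e^{-1})^{-1}<1.6$. ∎
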